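# A second superlinear regime of SQP for the lifted reformulation of mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequential quadratic programming (SQP) for the lifted reformulation of mathematical programs with complementarity constraints (MPCC), in which each complementarity pair is parametrized by the power $s>1$ of an auxiliary variable. We ask when the original variables alone converge superlinearly. For unit steps, this forces the auxiliary variable of each biactive pair to converge either superlinearly or linearly with the exact ratio $1-1/s$. The second regime is obtained by multiplying the auxiliary block of the Hessian by $s/(s-1)$, that is, by doubling it if $s=2$. With this change and a threshold for small multipliers, SQP with the ordinary $l_1$-penalty linesearch takes unit steps and converges locally superlinearly in the original variables, without MPCC linear independence or upper-level strict complementarity. We assume semismooth first derivatives, at least one biactive pair, and a Karush–Kuhn–Tucker point of a branch whose equality constraints are regular. We also need noncriticality with the weakly active inequalities omitted, accurate Hessian approximations in the original variables, and auxiliary starting values that are large relative to the initial error. For $s=2$, an example shows that no other positive constant multiple of the block does the same, the exact Hessian included. Convergent runs from remote starting points also end with unit steps and a superlinear rate, under noncriticality, a Dennis–Moré-type condition and nonzero biactive multipliers.

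**Keywords:** sequential quadratic programming; complementarity constraints; lifting; semismoothness; noncritical multiplier; Maratos effect

**AMS Subject Classification:** 90C30; 90C33; 90C55; 65K05

## 1. Introduction

We consider the mathematical program with complementarity constraints (MPCC)

$$\min f(x)\quad\text{s.t.}\quad G(x)\ge0,\quad H(x)\ge0,\quad\langle G(x),H(x)\rangle=0,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $G,H:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz-continuous first derivatives. For $s>1$, its lifted reformulation in the variables $(x,y)\in\mathbb R^n\times\mathbb R^m$ is

$$\min f(x)\quad\text{s.t.}\quad(\max\{0,-y\})^s-G(x)=0,\quad(\max\{0,y\})^s-H(x)=0,\tag{2}$$

with componentwise operations. Stein [15] introduced it with $s=3$, and Izmailov, Pogosyan and Solodov [8,9] studied $s=2$.

For $s=2$ and twice continuously differentiable data, sequential quadratic programming (SQP) applied to (2) converges locally superlinearly under three assumptions [8, Theorem 3.1]. These are the MPCC linear independence constraint qualification (MPCC-LICQ), upper-level strict complementarity (ULSCC), and second-order sufficiency. The same paper proposes a block-diagonal quasi-Newton matrix and characterizes superlinear convergence of $(x^k,y^k)$ by a Dennis–Moré-type condition. It globalizes the method by linesearch for the $l_1$-penalty function, but does not address acceptance of the unit step. For $s>2$, biactive solutions of (2) are degenerate [8, Remark 4].

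These rate results include $y$ in the error. But $y$ is only a device, and its accuracy is of no interest to someone solving (1). This suggests a question that we have not seen considered: *when does $x^k$ alone converge superlinearly?*

In Section 2 we show that, for unit steps, a biactive pair allows exactly two regimes. Either its auxiliary variable converges superlinearly, as in [8], or it converges linearly with the ratio $1-1/s$. The second regime corresponds to multiplying the $y$-block of the Hessian by $s/(s-1)$. Two examples without MPCC-LICQ or ULSCC show that the first regime can be unavailable. In one of them this is so for every choice of the matrices.

In Section 3 we change the $y$-block in the algorithm of [8] accordingly. The slowly converging $y^k$ then has two useful effects: it stabilizes the multipliers, and it dominates the penalty function, which excludes the Maratos effect. Theorem 3.1 gives local superlinear convergence of $(x^k,\lambda^k)$, with unit steps, for every $s>1$ and for semismooth first derivatives. MPCC-LICQ is replaced by linear independence of the $m$ equality constraint gradients of one branch. ULSCC and second-order sufficiency are replaced by the noncriticality condition (16). A biactive pair must be present, and the starting value of $y$ must not be too accurate. For slack reformulations of inequality constraints, no constraint qualification remains. Theorem 3.3 treats convergent runs from arbitrary starting points, assuming nonzero biactive multipliers.

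We next discuss related work. Among other Newton-type methods for (1), SQP on the nonlinear programming formulation is analyzed under MPCC-LICQ in [4]. The active-set method of [10] avoids ULSCC but keeps MPCC-LICQ. The methods of [13,14] keep inequalities or complementarity constraints in their subproblems.

For nonlinear programs with twice differentiable data, fast local convergence without constraint qualifications is known for stabilized SQP [7,11], which originates in [18], and for a modified interior-point method [19]. These methods are quadratically convergent, and hence faster than ours. They alter the Newton system, and the linesearch versions of stabilized SQP in [5,12] use special primal–dual merit functions. Here the subproblem is the ordinary SQP subproblem for (2), and the linesearch is the ordinary monotone one.

Several ingredients have precedents. Ding and Wright [2] relate SQP on squared variables to primal–dual interior-point steps for linear programs, and equation (13) below is a relation of this kind. That slowly decreasing infeasibility keeps interior-point multipliers bounded is shown in [6]. Our threshold for small multipliers is in the spirit of [3].

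We close this section with notation. Let $\lambda=(\lambda_G,\lambda_H)$ and

$$\mathcal L(x,\lambda)=f(x)-\langle\lambda_G,G(x)\rangle-\langle\lambda_H,H(x)\rangle.$$

We write $\nabla\mathcal L$ for its gradient in $x$, and $\mathcal W(x,\lambda)$ for the Clarke generalized Jacobian [1] of $\nabla\mathcal L(\cdot,\lambda)$ at $x$. The residual

$$r(x,\lambda)=\|(\nabla\mathcal L(x,\lambda),\ \min\{G(x),H(x)\},\ \lambda_G\circ G(x),\ \lambda_H\circ H(x))\|,\tag{3}$$

where $\circ$ is the componentwise product, vanishes exactly when $x$ is weakly stationary with multiplier $\lambda$. At a feasible point $\bar x$, the biactive set is $I_0=\{i\mid G_i(\bar x)=H_i(\bar x)=0\}$, and $K(\bar x)$ is the common null space of the derivatives of the $G_i$ and $H_i$ that vanish at $\bar x$. MPCC-LICQ means that these derivatives are linearly independent. Strong stationarity adds to weak stationarity that both multipliers are nonnegative on $I_0$, and ULSCC that they are positive there.

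A locally Lipschitz-continuous mapping $\Phi$ is *semismooth* at $\bar x$ if it is directionally differentiable there and

$$\sup_{V\in\partial\Phi(x)}\|\Phi(x)-\Phi(\bar x)-V(x-\bar x)\|=o(\|x-\bar x\|).$$

It is *strongly semismooth* if the right-hand side can be taken to be $O(\|x-\bar x\|^2)$. A sequence converges R-superlinearly if the $k$th root of its error tends to zero, and Q-superlinearly if the ratio of successive errors does. Throughout,

$$q=(1-1/s)^s\in(0,1/2).$$

## 2. Two regimes of primal superlinear convergence

We first write the SQP step in convenient variables. We then derive the two regimes and give examples in which the first one cannot occur.

### 2.1 The SQP step on a branch

A vector $y$ with nonzero components selects a *branch* of (1). Put $(h_i,g_i)=(G_i,H_i)$ if $y_i>0$, and $(h_i,g_i)=(H_i,G_i)$ if $y_i<0$. Rearrange $\lambda$ as $(\lambda_h,\mu)$ in the same way. After replacing $y_i$ by $|y_i|$, problem (2) locally takes the form

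$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad y^s-g(x)=0,\tag{4}$$

with $y>0$. This is a slack reformulation of

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\ge0.\tag{5}$$

In (4) and (5) we allow $h$ to have any number $l\ge0$ of components, with $\mathcal L=f-\langle\lambda_h,h\rangle-\langle\mu,g\rangle$. For MPCC, $l=m$.

The SQP subproblem with a symmetric matrix $\mathcal H$ is

$$\begin{aligned}\min\ \ &\langle f'(x),\xi\rangle+\tfrac12\langle\mathcal H(\xi,\eta),(\xi,\eta)\rangle\\ \text{s.t.}\ \ &h(x)+h'(x)\xi=0,\qquad y^s+sy^{s-1}\circ\eta=g(x)+g'(x)\xi.\end{aligned}\tag{6}$$

Define $z_i=y_i^s$ and $p_i=(g_i(x)+g_i'(x)\xi)/z_i$. Whatever $\mathcal H$ is, the second constraint says that

$$y_i+\eta_i=y_i\left(1-\frac{1-p_i}{s}\right).\tag{7}$$

Following [8], we mostly use block-diagonal matrices, which we parametrize as

$$\mathcal H=\begin{pmatrix}B&0\\0&\operatorname{diag}(s^2y_i^{s-2}\nu_i)\end{pmatrix}.\tag{8}$$

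Then $(\xi,\eta)$ is stationary in (6), with multiplier $\lambda^+=(\lambda_h^+,\mu^+)$, if and only if (7) holds and

$$\nabla\mathcal L(x,\lambda^+)+B\xi=0,\qquad h(x)+h'(x)\xi=0,\qquad\mu_i^+=\nu_i(1-p_i)\quad\forall i.\tag{9}$$

The second derivative of the Lagrangian of (4) in $y_i$ is $s(s-1)y_i^{s-2}\mu_i$. Taking $\kappa$ times this exact value means

$$\nu_i=\kappa\,\frac{s-1}{s}\,\mu_i.\tag{10}$$

### 2.2 The alternative

**Theorem 2.1** *Let $\{(x^k,y^k)\}$ be generated by SQP for (2) with unit steps and arbitrary matrices. Suppose that $\{x^k\}$ converges R-superlinearly to a feasible point $\bar x$ of (1). Then, for each $i\in I_0$, exactly one of the following holds:*

*(a) $\{y_i^k\}$ converges to zero R-superlinearly;*

*(b) $(1-1/s)^{-k}y_i^k$ tends to a nonzero limit.*

*Suppose, in addition, that no component of any $y^k$ vanishes, that the matrices satisfy (8) and (10) with a constant $\kappa\neq0$, and that $(\lambda_G^k)_i$ and $(\lambda_H^k)_i$ have nonzero limits. Then $\kappa=1/(s-1)$ in case (a), and $\kappa=s/(s-1)$ in case (b).*

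*Proof* The two cases exclude each other. Suppose that (a) fails, and write $z_k=|y_i^k|^s$. Then there is $t\in(0,q)$ such that $z_k\ge t^k$ for infinitely many $k$. Choose $\delta>0$ so that $1-(1-p)/s\ge t^{1/s}$ whenever $|p|\le\delta$.

Let $v_k$ be the larger absolute value of the linearizations of $G_i$ and $H_i$ at $x^k$, evaluated at $x^{k+1}$. Since $i\in I_0$,

$$v_k=O(\|x^k-\bar x\|+\|x^{k+1}-\bar x\|).$$

Hence $\sum_kv_k/t^k<\infty$, and $v_k\le\delta t^k$ for large $k$. If $z_k\ge t^k$ for such a $k$, then $|p_i^k|\le v_k/t^k\le\delta$, and (7) gives $z_{k+1}\ge t^{k+1}$. By induction this persists, and so $\{p_i^k\}$ is absolutely summable from that index on. By (7),

$$y_i^{k+1}=\left(1-\frac1s\right)\left(1+\frac{p_i^k}{s-1}\right)y_i^k,\tag{11}$$

where the factors are positive. This proves (b).

Under the additional assumptions, (7), (9) and (10) give

$$\frac{y_i^{k+1}}{y_i^k}=1-\frac{\mu_i^+}{\kappa(s-1)\mu_i}\ \to\ 1-\frac1{\kappa(s-1)},$$

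where $\mu_i$ and $\mu_i^+$ are the same component of $\lambda^k$ and $\lambda^{k+1}$. The limit must be $0$ in case (a) and $1-1/s$ in case (b). ∎

For $s=2$, the two factors are $1$ and $2$. The first gives the exact Hessian. The second makes $(x^k,y^k)$ converge only linearly, and is therefore invisible to Dennis–Moré theory in the lifted variables.

### 2.3 Failure of the first regime

In both examples $s=2$, $n=2$, $m=1$, $\bar x=0$, and the steps are unit.

*Example 2.2* Let $f=0$, $G(x)=x_1-x_2^2/2$ and $H(x)=-x_1-x_2^2/2$. MPCC-LICQ fails, although $G'(0)\ne0$ and $H'(0)\neq0$. The multipliers are the pairs $(\mu,\mu)$. For $\mu>0$, ULSCC holds, and the Hessian $\operatorname{diag}(0,2\mu)$ of $\mathcal L$ is positive definite on $K(\bar x)$.

The constraints of (2) add up to $\|u\|^2=0$, where $u=(x_2,y)$. Their linearization therefore implies $\langle u^k,u^{k+1}\rangle=\|u^k\|^2/2$, and so

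$$\|u^k\|\ge2^{-k}\|u^0\|.$$

Thus, if $u^0\neq 0$, no choice of the matrices makes $(x^k,y^k)$ converge superlinearly.

Now take the exact Hessian for $B$, use (10) with $\kappa>0$, and start with equal positive multipliers and $x_2^0y^0\ne0$. The multipliers remain equal and positive. With $R=\mu^+/\mu$, the iteration is

$$x_2^+=(1-R)x_2,\qquad y^+=\left(1-\frac R\kappa\right)y,\qquad R=\frac{x_2^2+y^2}{2(x_2^2+y^2/\kappa)}.$$

For $\kappa=1$ we get $R=1/2$, so $x_2^k=2^{-k}x_2^0$ from every such starting point.

For general $\kappa$, suppose that $x^k$ converges R-superlinearly and $x_2^k\neq0$ for all $k$. Then $x_2^k/y^k\to0$, so $x_2^{k+1}/x_2^k\to1-\kappa/2$, and hence $\kappa=2$. If $\kappa\ne2$, the ratio $x_2/y$ evolves by a nonconstant rational map, so $x_2^k$ vanishes at some step for at most countably many initial ratios. Apart from these exceptions, only the factor $2$ can give superlinear convergence.

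*Example 2.3* Let $f(x)=\|x\|^2/2$, $G(x)=x_1$, $H(x)=x_2$ and $B=I$. MPCC-LICQ holds, and both multipliers vanish. For $y>0$ and $\nu>0$, (7) and (9) give

$$p=\frac{\nu}{\nu+z},\qquad\mu^+=x_2^+=zp,\qquad y^+=\frac{1+p}{2}\,y.$$

Again $y^k$ cannot converge superlinearly. The safeguarded block of [8] has $\nu>0$ and $\nu\ge\mu/2$, whence

$$p_{k+1}\ge\frac{2p_k}{1+4p_k+p_k^2}.$$

The right-hand side is increasing on $(0,1)$ and exceeds $p_k$ for $p_k<\sqrt5-2$. Therefore $p_k\ge\min\{p_0,\sqrt5-2\}$, and $x_2^k$ is bounded below by a positive multiple of $4^{-k}$. The original variables do not converge superlinearly either.

## 3. SQP in the second regime

We now state an algorithm designed for case (b) of Theorem 2.1. We analyze it first near a solution, and then from remote starting points.

### 3.1 The algorithm and preliminaries

In (8) we take

$$\nu_i=\begin{cases}\max\{\mu_i,\rho\}&\text{if }\mu_i\ge|y_i|,\\ \rho&\text{otherwise},\end{cases}\qquad\rho=\min\{1,r(x,\lambda)^2\}.\tag{12}$$

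For large multipliers this is (10) with $\kappa=s/(s-1)$. When $\nu_i=\mu_i>0$, the last equation in (9) reads

$$g_i(x)+g_i'(x)\xi+\frac{z_i}{\mu_i}(\mu_i^+-\mu_i)=0.\tag{13}$$

This is a stabilized linearization with parameter $z_i/\mu_i$. It is also the primal–dual interior-point equation with slack $z_i$ and zero barrier parameter.

Let $\psi(x,y)$ be the $l_1$-norm of the constraint residual of the lifted problem, and let $\varphi_c=f+c\psi$. The following method differs from [8, Algorithm 1] in the rule (12), and in the exponent, the residual used for stopping and the range of $\varepsilon$.

**Algorithm 1** *Fix $\bar c>0$, $\theta\in(0,1)$ and $\varepsilon\in(0,1-q)$. Choose $(x^0,y^0,\lambda^0)$ and set $k=0$.*

1. *Stop if $r(x^k,\lambda^k)=0$. Otherwise choose a symmetric matrix $B_k$, and form $\mathcal H_k$ by (8) and (12) on the branch of $y^k$. Find a stationary point $(\xi^k,\eta^k)$ of the SQP subproblem, with multiplier $\lambda^{k+1}$.*
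2. *Take $c_k\ge\|\lambda^{k+1}\|_\infty+\bar c$ and put $\Delta_k=\langle f'(x^k),\xi^k\rangle-c_k\psi(x^k,y^k)$.*
3. *Let $\alpha_k$ be the first $\alpha$ among $1,\theta,\theta^2,\dots$ for which*
$$\varphi_{c_k}(x^k+\alpha\xi^k,y^k+\alpha\eta^k)\le\varphi_{c_k}(x^k,y^k)+\varepsilon\alpha\Delta_k.\tag{14}$$
4. *Put $(x^{k+1},y^{k+1})=(x^k,y^k)+\alpha_k(\xi^k,\eta^k)$, increase $k$, and return to step 1.*

Zero components of $y^k$ will be allowed only for $s=2$. Either branch may then be used, and the diagonal entry is $4\nu_i$. Multiplying the stationarity condition of the subproblem by the step gives the usual inequality

$$\Delta_k\le-\langle\mathcal H_k(\xi^k,\eta^k),(\xi^k,\eta^k)\rangle-\bar c\,\psi(x^k,y^k).\tag{15}$$

For $y>0$, the $y$-block contributes $\sum_i\nu_iz_i(1-p_i)^2$ to the quadratic form.

For the rest of this subsection and the next, $(\bar x,\bar\lambda)$ is a Karush–Kuhn–Tucker (KKT) point of (5), the derivatives of $f,h,g$ are semismooth at $\bar x$, and $\bar y=g(\bar x)^{1/s}$. Put

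$$A=\{i\mid g_i(\bar x)=0\},\qquad P=\{i\mid\bar\mu_i>0\},\qquad F=(h,g_P),\qquad J=F'(\bar x),\qquad K=\ker J.$$

We assume that $A\ne\emptyset$. Let $\pi$ be the orthogonal projector onto $K$, let $\lambda_F=(\lambda_h,\mu_P)$, and let

$$\Lambda=\{\lambda\mid J^{\mathrm T}(\lambda-\bar\lambda)_F=0,\ \ \mu_i=0\ \ \forall i\notin P\}.$$

Our second-order assumption is the noncriticality condition

$$\xi\in K,\quad W\in\mathcal W(\bar x,\bar\lambda),\quad\pi W\xi=0\quad\Longrightarrow\quad\xi=0.\tag{16}$$

It holds if these matrices are positive definite on $K$. For MPCC under ULSCC we have $K=K(\bar x)$, so (16) is weaker than the second-order condition in [8, Theorem 3.1]. Without ULSCC, $K$ may be larger than $K(\bar x)$.

We use the quantities

$$e=\|x-\bar x\|,\qquad d=\operatorname{dist}(\lambda,\Lambda),\qquad E=e+d,$$

and write $z_{\min}$, $z_{\max}$ and $S$ for the minimum, maximum and sum of the $z_i$ over $i\in A$. Up to constant factors, $d$ equals $\|J^{\mathrm T}(\lambda-\bar\lambda)_F\|+\sum_{i\notin P}|\mu_i|$. The residual $r$ is locally Lipschitz-continuous and vanishes on $\{\bar x\}\times\Lambda$, so $\rho=O(E^2)$. When (5) does not come from an MPCC, we take $r=\|(\nabla\mathcal L,h,\mu\circ g)\|$, which has the same properties.

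The following facts hold for $(x,y,\lambda)$ near $(\bar x,\bar y,\bar\lambda)$, with $y>0$ and $W\in\mathcal W(x,\lambda)$.

(i) By the sum rule, $\mathcal W(x,\lambda)$ lies within $O(\|\lambda-\bar\lambda\|)$ of $\mathcal W(x,\bar\lambda)$. Upper semicontinuity, compactness and (16) then give

$$\|\xi\|\le C(\|J\xi\|+\|\pi W\xi\|)\quad\forall\xi\in\mathbb R^n.\tag{17}$$

(ii) By the sum rule and semismoothness,

$$\|\nabla\mathcal L(x,\lambda)-\nabla\mathcal L(\bar x,\lambda)-W(x-\bar x)\|\le\vartheta(e)e,$$

where $\vartheta(e)\to0$ as $e\to0$. Under strong semismoothness, $\vartheta(e)=O(e)$. Let $\tilde x=x+\xi$. Since $\mathcal L$ is affine in $\lambda$, the first equation in (9) yields

$$W(\tilde x-\bar x)-J^{\mathrm T}(\lambda^+-\bar\lambda)_F=(W-B)\xi+O\Big(\vartheta(e)e+e\|\lambda^+-\lambda\|+\sum_{i\notin P}|\mu_i^+|\Big).\tag{18}$$

(iii) For $i\in P$ we have $\nu_i=\mu_i$. Put $\zeta=(\lambda^+-\lambda)_F$ and $D=\operatorname{diag}(0,(z_i/\mu_i)_{i\in P})$. By (9) and (13),

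$$F(x)+F'(x)\xi+D\zeta=0,\qquad\text{and hence}\qquad J(\tilde x-\bar x)=-D\zeta+O(e^2+e\|\xi\|).\tag{19}$$

Below, $C$ and the constants in $O(\cdot)$ do not depend on the current point or on $\delta$. The first proposition shows that the unit step is accepted whenever $y$ lags behind $x$.

**Proposition 1** *There is $\delta>0$ with the following property. Let $y>0$ and $\|y-\bar y\|_\infty\le\delta$. Let $(\xi,\eta)$ be feasible in (6), with $e+\|\xi\|\le\delta S$ and $|p_i|\le\delta$ for all $i\in A$. Then $y+\eta>0$, and for every $c\ge\bar c$,*

$$\varphi_c(x+\xi,y+\eta)\le\varphi_c(x,y)+\varepsilon\big(\langle f'(x),\xi\rangle-c\psi(x,y)\big)-\tfrac12(1-\varepsilon-q)\,c\,\psi(x,y).$$

*Proof* Write $\psi=\psi(x,y)$. We have $\psi=O(\delta)$ and $\psi\ge S-Ce\ge(1-C\delta)S$. Thus $\|\xi\|=O(\delta)\psi$. For $i\notin A$, $z_i$ is bounded away from zero, so $1-p_i=O(\psi+\|\xi\|)=O(\psi)$. By (7), $y+\eta>0$ for small $\delta$.

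At the trial point, $h(x+\xi)=O(\|\xi\|^2)$ and

$$(y_i+\eta_i)^s-g_i(x+\xi)=z_i\left[\Big(1-\frac{1-p_i}s\Big)^s-p_i\right]+O(\|\xi\|^2).$$

The bracket is $q+O(\delta)$ for $i\in A$, and $O((1-p_i)^2)=O(\delta)\psi$ for $i\notin A$. Hence $\psi(x+\xi,y+\eta)\le(q+O(\delta))\psi$. The terms $f(x+\xi)-f(x)$ and $\langle f'(x),\xi\rangle$ are $O(\delta)\psi$. Since $q<1-\varepsilon$ and $c\ge\bar c$, the assertion follows for small $\delta$. ∎

### 3.2 Local convergence

For $\delta\in(0,1)$, define

$$\Omega_\delta=\{(x,y,\lambda)\mid y>0,\ \ \|y-\bar y\|_\infty\le\delta,\ \ \|\lambda-\bar\lambda\|\le\delta,\ \ E\le\delta z_{\min}\}.$$

On this set $z_{\max}\le\delta$ and $E\le\delta^2$. The ratio $z_{\max}/z_{\min}$ is not restricted. To handle it, we use a theorem of Stewart [16] and Todd [17]: *if $X$ has full column rank, then the matrices $(X^{\mathrm T}\Sigma X)^{-1}X^{\mathrm T}\Sigma$ are uniformly bounded over all positive definite diagonal $\Sigma$.*

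**Proposition 2** *Assume (16) and $\operatorname{rank}h'(\bar x)=l$, and fix $\beta>0$. For all small $\delta$ the following holds. Let $(x,y,\lambda)\in\Omega_\delta$, $W\in\mathcal W(x,\lambda)$, $\|B\|\le\beta$ and $\|\pi(B-W)\|\le\delta$. Then system (9), with $\nu$ given by (12), has a unique solution, and*

$$\|\xi\|+\|\lambda^+-\lambda\|\le CE,\qquad|p_i|\le CE/z_{\min}\quad\forall i\in A.\tag{20}$$

*With $\gamma=z_{\max}+\vartheta(e)$, the errors $e^+$ and $d^+$ of $(x+\xi,\lambda^+)$ satisfy*

$$e^+\le C\big(\gamma E+\|\pi(B-W)\xi\|\big),\qquad d^+\le C\big(\gamma E+\|(B-W)\xi\|\big).\tag{21}$$

*Proof* For $i\notin P$ we have $|\mu_i|\le d\le\delta z_{\min}<y_i$, so $\nu_i=\rho$. Eliminating these $\mu_i^+$ from (9), we obtain the square system

$$\tilde B\xi-F'(x)^{\mathrm T}\zeta=R_1,\qquad F'(x)\xi+D\zeta=R_2,\tag{22}$$

where

$$\tilde B=B+\sum_{i\notin P}\frac\rho{z_i}\,g_i'(x)^{\mathrm T}g_i'(x),\qquad R_2=-F(x),$$

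$$R_1=-\nabla\mathcal L(x,\lambda)+\sum_{i\notin P}\left(\rho\Big(1-\frac{g_i(x)}{z_i}\Big)-\mu_i\right)g_i'(x)^{\mathrm T}.$$

Here $\|\tilde B-B\|=O(E^2/z_{\min})=O(\delta)$. Also $g_i(x)/z_i=O(1)$, so $R_1=O(E)$.

Let the columns of $U$ form an orthonormal basis of $\ker J^{\mathrm T}$. (If this kernel is trivial, omit the terms containing $U$.) We claim that, for *arbitrary* right-hand sides, every solution of (22) satisfies

$$\|\xi\|+\|\zeta\|\le CM,\qquad M=\|R_1\|+\|R_2\|+\|U^{\mathrm T}R_2\|/z_{\min}.\tag{23}$$

Write $\zeta=\zeta_0+Uv$ with $U^{\mathrm T}\zeta_0=0$. The first equation in (22) gives

$$\|\zeta_0\|\le C\|J^{\mathrm T}\zeta\|\le C(\|\xi\|+\|R_1\|+e\|\zeta\|).$$

Since $U^{\mathrm T}J=0$, the second gives

$$U^{\mathrm T}DUv=-U^{\mathrm T}D\zeta_0+U^{\mathrm T}R_2-U^{\mathrm T}(F'(x)-J)\xi.$$

Let $U_P$ consist of the rows of $U$ indexed by $P$. If $U_Pv=0$, then the remaining components of $Uv$ lie in $\ker h'(\bar x)^{\mathrm T}=\{0\}$. So $U_P$ has full column rank. With $D_P=\operatorname{diag}(z_i/\mu_i)_{i\in P}$, we have $U^{\mathrm T}DU=U_P^{\mathrm T}D_PU_P$, whose least eigenvalue is at least $z_{\min}/C$. Also $U^{\mathrm T}D\zeta_0=U_P^{\mathrm T}D_P(\zeta_0)_P$. The Stewart–Todd bound now yields

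$$\|v\|\le C\|\zeta_0\|+C(\|U^{\mathrm T}R_2\|+e\|\xi\|)/z_{\min}.$$

As $e\le\delta z_{\min}$, it follows that $\|\zeta\|\le C(\|\xi\|+M)$ for small $\delta$. Next, using $\|D\|=O(\delta)$ and $\pi J^{\mathrm T}=0$ in (22), we get

$$\|J\xi\|+\|\pi W\xi\|\le\|R_1\|+\|R_2\|+C\delta(\|\xi\|+\|\zeta\|).$$

Together with (17), this proves (23). In particular, (22) is nonsingular.

For the actual right-hand side, $R_2=-J(x-\bar x)+O(e^2)$. Hence $U^{\mathrm T}R_2=O(e^2)$, and $M=O(E)$. This bounds $\xi$, $\zeta$ and the $p_i$ with $i\in A$. All $p_i$ are bounded, so $\mu_i^+=\rho(1-p_i)=O(E^2)$ for $i\notin P$. This proves (20).

Since $E\le z_{\max}$, (19) gives $J(\tilde x-\bar x)=O(z_{\max}E)$, and the remainder in (18) is $O(\gamma E)$. Apply $\pi$ to (18) and use (17) to obtain the first estimate in (21). The second then follows from (18) itself. ∎

We use the two Dennis–Moré-type conditions

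$$\pi(B_k-W_k)\xi^k=o(\|\xi^k\|),\tag{24}$$

$$(B_k-W_k)\xi^k=o(\|\xi^k\|),\tag{25}$$

where $W_k\in\mathcal W(x^k,\lambda^k)$. Neither involves the auxiliary variables.

**Theorem 3.1** *Let $(\bar x,\bar\lambda)$ be a KKT point of (5) with $A\neq\emptyset$, and let the derivatives of $f,h,g$ be semismooth at $\bar x$. Assume (16) and $\operatorname{rank}h'(\bar x)=l$. For every $\beta>0$ there is $\delta_0>0$ with the following property. Let $(x^0,y^0,\lambda^0)\in\Omega_{\delta_0}$, and for each $k$ let*

$$\|B_k\|\le\beta,\qquad\|\pi(B_k-W_k)\|\le\delta_0\quad\text{for some }W_k\in\mathcal W(x^k,\lambda^k).$$

*Then Algorithm 1 is well defined, with $y^k>0$ and $\alpha_k=1$ for all $k$. Unless it stops, its iterates converge to $(\bar x,\bar y,\lambda^*)$ for some $\lambda^*\in\Lambda$, and $(1-1/s)^{-k}y_i^k$ has a positive limit for each $i\in A$. Moreover:*

1. *Under (24), $\{(x^k,\lambda^k)\}$ converges R-superlinearly.*
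2. *Under (25), $\{(x^k,\lambda^k)\}$ converges Q-superlinearly.*
3. *If the derivatives are strongly semismooth at $\bar x$ and $B_k=W_k$, then*
$$\|(x^k-\bar x,\lambda^k-\lambda^*)\|\le q^{k^2/2+O(k)}.$$

*Proof* Consider one step from a point of $\Omega_\delta$, with $B$ as in Proposition 2. For small $\delta$, (20) allows us to apply Proposition 1. Thus the unit step is accepted and $y^+>0$.

By (20), (21) and $\|\xi\|\le e+e^+$,

$$e^+\le\epsilon_\delta E,\qquad d^+\le C_0e+\epsilon_\delta E,$$

where $C_0\ge1$ is independent of $\delta$, and $\epsilon_\delta\to0$ as $\delta\to0$. Put $\omega=q/(4C_0)$ and $T=e+\omega d$, so that $\omega E\le T\le E$. For small $\delta$,

$$T^+\le(q/4+2\epsilon_\delta/\omega)T\le(q/2)T.$$

For $i\in A$, (7) and $p_i=O(\delta)$ give $y_i^+<y_i$ and $z_i^+\ge(3q/4)z_i$. Therefore

$$T^+/z_{\min}^+\le\tfrac23\,T/z_{\min}.\tag{26}$$

For $i\notin A$, $y_i^+$ is the Newton iterate from $y_i$ for the scalar equation $t^s=g_i(x)+g_i'(x)\xi$. Its right-hand side is $\bar y_i^s+O(E)$, so

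$$|y_i^+-\bar y_i|\le C(|y_i-\bar y_i|^2+E)\le2C\delta^2\le\delta.\tag{27}$$

Fix such a $\delta$, also with $C\delta\le1/2$. Choose $\delta_0\le\omega\delta$ with $\delta_0(1+2C/\omega)\le\delta$. As long as the iterates remain in $\Omega_\delta$, the estimates above give

$$E_k\le(\delta_0/\omega)z_{\min}^k,\qquad\|\lambda^k-\bar\lambda\|\le\delta_0+C\sum_{j<k}E_j\le\delta.$$

By induction, all iterates remain in $\Omega_\delta$.

Consequently $E_k\to0$ geometrically, and by (20), $\lambda^k$ converges to some $\lambda^*\in\Lambda$. Furthermore,

$$d_k\le\|\lambda^k-\lambda^*\|\le C\sum_{j\ge k}E_j=O(E_k).$$

Thus $E_k$ is equivalent to the error of $(x^k,\lambda^k)$. For $i\notin A$, (27) gives $y_i^k\to\bar y_i$. For $i\in A$, (20) and (26) show that $\{p_i^k\}$ is absolutely summable, and (11) gives the stated limit. In particular, $z_{\max}^k=O(q^k)$ and $\gamma_k\to0$.

Under (24), (21) yields

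$$e_{k+1}=o(E_k),\qquad d_{k+1}\le Ce_k+o(E_k).\tag{28}$$

Hence $E_{k+2}=o(E_k)$, which proves assertion 1. Under (25), (21) gives $E_{k+1}=o(E_k)$, which is assertion 2. In the setting of assertion 3, $\gamma_k=O(q^k)$, so $E_{k+1}\le Cq^kE_k$. Multiplying these inequalities completes the proof. ∎

The requirement $E_0\le\delta_0z_{\min}^0$ can be met through the choice of $y^0$, which is at the user's disposal.

**Corollary 3.2** *Let $\bar x$ be a strongly stationary point of (1) with multiplier $\bar\lambda$ and $I_0\ne\emptyset$. Let the derivatives of $f,G,H$ be semismooth at $\bar x$. Fix a branch containing $\bar x$ for which the $m$ gradients $h_i'(\bar x)$ are linearly independent and (16) holds. Give $y^0$ the signs of this branch, and put*

$$|y_i^0|^s=\max\{g_i(x^0),\tau\},\qquad i=1,\dots,m.$$

*Then, for every small $\tau>0$, there is a neighborhood of $(\bar x,\bar\lambda)$ such that the conclusions of Theorem 3.1 hold for Algorithm 1 applied to (2), with $|y^k|$ in place of $y^k$, for every $(x^0,\lambda^0)$ in this neighborhood and all $B_k$ as in that theorem.*

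*Proof* The pair $(\bar x,\bar\lambda)$ is a KKT point of the branch, and $A=I_0$. For $x^0$ near $\bar x$ we have $z_i^0=\tau$ on $A$. So the starting point lies in $\Omega_{\delta_0}$ if first $\tau$ and then the neighborhood are taken small enough. By Theorem 3.1, no trial point leaves the branch, and the iterations for (2) and (4) coincide. ∎

The corollary covers Example 2.2 near any positive multiplier, and also Example 2.3. With exact Hessians in $x$, it gives the bound $2^{-k^2+O(k)}$ in both.

*Remark 1* If $l=0$, Theorem 3.1 assumes no constraint qualification, and subproblem (6) is feasible for every $y>0$. This case includes equality constraints $a(x)=0$. Take $g=(a,-a)$, and write a given multiplier as the difference of two positive vectors. Then $K=\ker a'(\bar x)$. For twice continuously differentiable data, (16) is exactly the noncriticality assumption used for stabilized SQP in [11].

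*Remark 2* If the matrices in $\mathcal W(\bar x,\bar\lambda)$ are positive definite on $K$, one can take

$$B_k=W_k+tF'(x^k)^{\mathrm T}F'(x^k)$$

with a large fixed $t$. These matrices are uniformly positive definite near the solution. They satisfy $\pi(B_k-W_k)=O(e_k)$, and hence (24). The set $P$ is available to the algorithm, since it equals $\{i\mid\mu_i\ge y_i\}$ on $\Omega_\delta$.

*Remark 3* The rate in assertion 3 is sharp. Take $f(x)=x_1+x_2+\|x\|^2/2$, $G(x)=x_1$, $H(x)=x_2$, $B_k=I$ and $y^0>0$. Then $\mu^k=1+x_2^k$ for $k\ge1$, and (13) gives

$$x_2^{k+1}=\frac{z_k}{\mu^k+z_k}\,x_2^k.$$

Hence $|x_2^k|=q^{k^2/2+O(k)}$ unless $x_2^1=0$. The second regime thus gives up quadratic convergence in exchange for weaker assumptions.

### 3.3 Globalization of convergence

We return to the lifted problem (2) and allow arbitrary starting points. First we verify that rule (12) preserves global convergence for $s=2$. The argument follows [8, Theorem 3.3].

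**Proposition 3** *Let $s=2$, and let the $B_k$ be bounded and uniformly positive definite. Suppose that Algorithm 1 generates an infinite sequence, with $\{(x^k,y^k)\}$ bounded and $c_k=c$ for all large $k$. Then every accumulation point of $\{x^k\}$ is weakly stationary for (1).*

*Proof* The multipliers are bounded by step 2. By (14) and (15), the values $\varphi_c(x^k,y^k)$ eventually decrease, and so $\alpha_k\Delta_k\to0$. Given an accumulation point of $\{x^k\}$, pass to a corresponding subsequence along which $(x^k,y^k,\lambda^k,\lambda^{k+1})$ converges. If $r(x^k,\lambda^k)\to0$ along it, we are done.

Otherwise, $\rho_k$ is bounded away from zero along the subsequence, and the $\mathcal H_k$ are bounded and uniformly positive definite there. The steps are bounded by the stationarity condition of the subproblem. Lipschitz continuity of the derivatives gives

$$\varphi_c(x^k+\alpha\xi^k,y^k+\alpha\eta^k)\le\varphi_c(x^k,y^k)+\alpha\Delta_k+C\alpha^2\|(\xi^k,\eta^k)\|^2,\qquad\alpha\in[0,1].$$

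By (15), $\alpha_k$ is bounded away from zero. Hence $\Delta_k$, the steps and $\psi(x^k,y^k)$ tend to zero. The limit of $(x^k,y^k,\lambda^{k+1})$ therefore solves the Lagrange system of (2), which implies weak stationarity. ∎

The next theorem holds for every $s>1$. It shows that, along a convergent run, the lag of $y^k$ need not be arranged at the start: the linesearch creates it. No rank condition is imposed.

**Theorem 3.3** *Let Algorithm 1 generate an infinite sequence, with no component of any $y^k$ equal to zero, converging to a solution $(\bar x,\bar y,\bar\lambda)$ of the Lagrange system of (2). Let the derivatives of $f,G,H$ be semismooth at $\bar x$. Let $\{c_k\}$ be bounded, and let the $B_k$ be bounded and uniformly positive definite. Assume that $I_0\neq\emptyset$, that*

$$(\bar\lambda_G)_i(\bar\lambda_H)_i\ne0\quad\forall i\in I_0,$$

*and that (16) and (24) hold with $K=K(\bar x)$.*

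*Then, for all large $k$, the branch is constant and $\alpha_k=1$. On this branch, $\bar\mu_i>0$ for all $i\in I_0$. The sequence $\{x^k\}$ converges R-superlinearly, and case (b) of Theorem 2.1 holds for every $i\in I_0$. If (25) holds, then $E_{k+1}=o(E_k)$.*

*Proof* Since $B_k\xi^k=-\nabla\mathcal L(x^k,\lambda^{k+1})\to0$, we have $\xi^k\to0$. In what follows $k$ is large, and we often omit it.

We first show that the branch stabilizes. For $i\notin I_0$, the sign of $y_i$ is constant, $p_i\to1$ and $\nu_i=\rho$. Let $i\in I_0$, and suppose that the multiplier selected by the sign of $y_i^k$ has a negative limit. Then $\mu_i^+<0<\nu_i$, so $p_i>1$ by (9). By (7), the sign is kept and $|y_i|$ increases. This would repeat forever, contradicting $y_i^k\to0$.

The selected multiplier therefore has a positive limit. Then $\nu_i=\mu_i$ and $p_i=1-\mu_i^+/\mu_i\to0$, and again the sign is kept. Thus $(\bar x,\bar\lambda)$ is a KKT point of a fixed branch with $P=A=I_0$, and (17)–(19) apply.

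We next estimate the full step. Let $\tilde e=\|\tilde x-\bar x\|$, so that $\|\xi\|\le e+\tilde e$. The remainder in (18) is $o(E)$, whence

$$d^+\le C(e+\tilde e)+o(E).$$

It follows that $J^{\mathrm T}\zeta=O(d+d^+)=O(E+\tilde e)$. Multiplying the second relation in (19) by $\zeta$, which tends to zero, we get

$$\langle D\zeta,\zeta\rangle=O((E+\tilde e)^2).$$

Since $\|D\zeta\|^2\le\|D\|\langle D\zeta,\zeta\rangle$ and $D\to0$, (19) gives $J(\tilde x-\bar x)=o(E+\tilde e)$. By (18) and (24), also $\pi W(\tilde x-\bar x)=o(E+\tilde e)$. Now (17) yields

$$\tilde e=o(E),\qquad d^+\le Ce+o(E).\tag{29}$$

We now bound the stepsizes from below. For $\alpha\in[0,1]$, the factors $1-\alpha(1-p_i)/s$ lie in a compact subset of $(0,\infty)$. Taylor expansion therefore gives

$$\varphi_c(x+\alpha\xi,y+\alpha\eta)\le\varphi_c(x,y)+\alpha\Delta+C\alpha^2\Big(\|\xi\|^2+\sum_iz_i(1-p_i)^2\Big).$$

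For $i\in A$, $\nu_i$ is bounded away from zero. For $i\notin A$, $(1-p_i)^2=O(\psi+\|\xi\|^2)$. By (15), the expression multiplying $C\alpha^2$ is $O(-\Delta)$. Hence $\alpha_k\ge\bar\alpha$ for some $\bar\alpha>0$.

By the strict Bernoulli inequality,

$$b=\min_{\alpha\in[\bar\alpha,1]}\big[(1-\alpha/s)^s-(1-\alpha)\big]>0.$$

Put $T=e+\omega d$, with $\omega>0$ so small that $\omega C\le b/4$ for the constant in (29). Since $e_{k+1}\le(1-\alpha_k)e_k+\alpha_k\tilde e_k$, (29) gives

$$T_{k+1}\le(1-\alpha_k+b/3)T_k.$$

On the other hand, (7) and $p_i\to0$ for $i\in A$ give

$$S_{k+1}=\big((1-\alpha_k/s)^s+o(1)\big)S_k\ge(1-\alpha_k+2b/3)S_k.$$

The ratio $T_k/S_k$ thus decreases at least by the factor $(1+b/3)/(1+2b/3)<1$ at each step. Consequently

$$e_k+\|\xi^k\|=o(S_k),\tag{30}$$

and Proposition 1 shows that $\alpha_k=1$ for all large $k$.

With unit steps, (29) becomes (28), so $E_k\to0$ R-superlinearly. Since $y_i^{k+1}/y_i^k\to1-1/s$ for $i\in I_0$, case (b) of Theorem 2.1 holds. Finally, under (25), relations (18) and (29) give $d^+=o(E)$. ∎

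The limit in Theorem 3.3 need not be strongly stationary, since the components of $\bar\lambda_h$ may be negative on $I_0$. The lag of $y^k$ offers a remedy, because it makes a change of branch almost free. Append the following to step 4, before $k$ is increased:

> At $(y^{k+1},\lambda^{k+1})$, let $\mathcal R$ be the set of indices with $\mu_i\ge|y_i|$ and $(\lambda_h)_i<-|y_i|$. Reverse the signs of $y_i^{k+1}$, $i\in\mathcal R$, if the value of $\varphi_{c_k}$ at the resulting point does not exceed the right-hand side of (14) for $\alpha=\alpha_k$.

**Corollary 3.4** *Proposition 3 and Theorem 3.3 remain valid for the modified algorithm. Under the assumptions of Theorem 3.3, its limit $\bar x$ is strongly stationary.*

*Proof* The decrease of the penalty function used in Proposition 3 is preserved. In the setting of Theorem 3.3, let $k$ be large. An index whose selected multiplier has a negative limit is not in $\mathcal R$, so such a selection is excluded as before. An index outside $I_0$ is not in $\mathcal R$ either. Reversing a sign in $\mathcal R$ would select a multiplier with a negative limit. Thus no reversal occurs for large $k$, and the proof of Theorem 3.3 applies.

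Suppose that $(\bar\lambda_h)_i<0$ for some $i\in I_0$. Then $\mathcal R\ne\emptyset$ for all large $k$. The reversal changes $\psi$ by at most

$$2\sum_{j\in I_0}\big(|G_j(x^{k+1})|+|H_j(x^{k+1})|\big)=O(e_{k+1}),$$

which is $o(\psi(x^k,y^k))$ by (30). This is smaller than the margin in Proposition 1. The reversal would therefore be accepted, a contradiction. ∎

## 4. Concluding remarks

For lifted problems, superlinear convergence in the original variables does not require fast convergence of the auxiliary ones. In Example 2.2 it requires that they converge linearly. The degeneracy of (2) for $s>2$ is likewise no obstacle to fast convergence of $x^k$.

Our results have several limits. As in [8], the Dennis–Moré-type conditions are hypotheses: they hold for the choices described above, but we have not verified them for any quasi-Newton update. Theorem 3.3 assumes primal–dual convergence and nonzero biactive multipliers, so zero biactive multipliers are covered only by the local Theorem 3.1. Proposition 3 is proved only for $s=2$. We have not carried out numerical experiments.

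## References

[1] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[2] L. Ding and S.J. Wright, *On squared-variable formulations*, arXiv:2310.01784.

[3] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim. 9 (1998), pp. 14–32.

[4] R. Fletcher, S. Leyffer, D. Ralph, and S. Scholtes, *Local convergence of SQP methods for mathematical programs with equilibrium constraints*, SIAM J. Optim. 17 (2006), pp. 259–286.

[5] P.E. Gill, V. Kungurtsev, and D.P. Robinson, *A stabilized SQP method: superlinear convergence*, Math. Program. 163 (2017), pp. 369–410.

[6] G. Haeser, O. Hinder, and Y. Ye, *On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods*, Math. Program. 186 (2021), pp. 257–288.

[7] W.W. Hager, *Stabilized sequential quadratic programming*, Comput. Optim. Appl. 12 (1999), pp. 253–273.

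[8] A.F. Izmailov, A.L. Pogosyan, and M.V. Solodov, *Semismooth SQP method for equality-constrained optimization problems with an application to the lifted reformulation of mathematical programs with complementarity constraints*, Optim. Methods Softw. 26 (2011), pp. 847–872.

[9] A.F. Izmailov, A.L. Pogosyan, and M.V. Solodov, *Semismooth Newton method for the lifted reformulation of mathematical programs with complementarity constraints*, Comput. Optim. Appl. 51 (2012), pp. 199–221.

[10] A.F. Izmailov and M.V. Solodov, *An active-set Newton method for mathematical programs with complementarity constraints*, SIAM J. Optim. 19 (2008), pp. 1003–1027.

[11] A.F. Izmailov and M.V. Solodov, *Stabilized SQP revisited*, Math. Program. 133 (2012), pp. 93–120.

[12] A.F. Izmailov, M.V. Solodov, and E.I. Uskov, *Globalizing stabilized sequential quadratic programming method by smooth primal-dual exact penalty function*, J. Optim. Theory Appl. 169 (2016), pp. 148–178.

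[13] Z.-Q. Luo, J.-S. Pang, and D. Ralph, *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, Cambridge, 1996.

[14] A. Nurkanović, *Local convergence results for sequential quadratic programming with complementarity constraints*, arXiv:2604.18192.

[15] O. Stein, *Lifting mathematical programs with complementarity constraints*, Math. Program. 131 (2012), pp. 71–94.

[16] G.W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl. 112 (1989), pp. 189–193.

[17] M.J. Todd, *A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm*, Oper. Res. 38 (1990), pp. 1006–1018.

[18] S.J. Wright, *Superlinear convergence of a stabilized SQP method to a degenerate solution*, Comput. Optim. Appl. 11 (1998), pp. 253–275.

[19] H. Yamashita and H. Yabe, *Quadratic convergence of a primal-dual interior point method for degenerate nonlinear optimization problems*, Comput. Optim. Appl. 31 (2005), pp. 123–143.
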